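\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Mz}{\mathcal{M}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{{\bf How Many Reference Samples Is GRPO Worth?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vojnovic and Yun described the stationary policies of Group Relative Policy Optimisation (GRPO) by a fixed-point equation. We ask whether such a policy can be reproduced exactly without training, by drawing outputs from the reference policy, looking at their rewards, and returning one of them.

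For groups of size two, the stationary policy is exactly best-of-$M$ sampling, where $M$ is the number of leaves of a Galton--Watson tree. For any group size $G$ and regularisation constant $\beta$, an exact sampler with uniformly bounded expected cost exists if and only if $\beta>\sqrt{G-1}$. The minimax expected number of draws is then $\beta/(\beta-1)$ for $G=2$. For general $G$ it is $1+\Theta(G/\beta)$ whenever $\beta$ exceeds the threshold by a fixed factor, irrespective of the number of outputs and the rewards.

Below the threshold, we find the sharp reference-free lower bound on the probability of the best outputs. We also show that a rare output with a very high reward splits the stationary policy into a point mass and a stationary policy whose regularisation constant lies above the threshold.
\end{abstract}

\section{Introduction}

A language model can be steered towards high rewards by training it, or by sampling it several times and selecting an output. GRPO \cite{shao} is a widely used method of the first kind, and best-of-$n$ sampling is the standard method of the second. In this note, we determine when the result of the former can be obtained by selection, and how many samples this takes.

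The question is easy for reinforcement learning from human feedback (RLHF), whose optimal policy reweights the reference policy by $e^{r/\beta}$. If rewards lie in $[0,1]$, rejection sampling is exact and takes at most $e^{1/\beta}$ draws on average, for every $\beta>0$. Vojnovic and Yun \cite{vy} showed that GRPO aggregates preferences differently. The weight it gives to an output depends on the aggregate policy itself, so it cannot be read off the reward.

{\bf Stationary policies of GRPO} We fix a context and omit it from the notation. An \emph{instance} consists of a finite set of outputs $\cO$, a reward $r:\cO\to\mathbb{R}$, and a reference policy $\nu$. For a list $T$ of outputs containing $x$, the advantage of $x$ is
$$
A(x\mid T)=\frac{r(x)-\mathrm{mean}(T)}{\std(T)},
$$
where $\mathrm{mean}(T)$ and $\std(T)$ are the mean and standard deviation of the reward of a uniformly chosen entry of $T$, and $0/0=0$. For a group size $G\ge2$, the group-relative preference of $x$ under a policy $\pi$ is
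$$
\cP(x\mid\pi)=\E[A(x\mid x,Y_2,\ldots,Y_G)],\qquad Y_2,\ldots,Y_G\stackrel{\text{i.i.d.}}{\sim}\pi .
$$
The advantages in a group sum to zero, so $\cP(\cdot\mid\pi)$ has mean zero under $\pi$. The first-order condition of \cite[Eq.~(11)]{vy}, for a regularisation constant $\beta>0$, therefore reads
\begin{equation}
\left(1-\frac{\cP(x\mid\pi)}{\beta}\right)\pi(x)=\nu(x)\quad\hbox{for all }x\in\cO.
\label{equ:stat}
\end{equation}
We call a distribution $\pi$ \emph{stationary} if it satisfies (\ref{equ:stat}) and vanishes wherever $\nu$ does.

{\bf Samplers} A \emph{sampler} is a randomised procedure that knows $G$ and $\beta$ but not the instance. It requests independent draws from $\nu$ and sees each with its reward. On every instance it stops after an almost surely finite number $N$ of draws, and returns one of them, $X$. It is \emph{exact} if the law of $X$ is always a stationary policy. We study
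$$
N^*(G,\beta)=\inf_{\text{exact samplers}}\ \sup_{\text{instances}}\ \E[N],
$$
where the infimum of the empty set is infinite.

\subsection{Related work}

\paragraph{Analyses of GRPO} Vojnovic and Yun \cite{vy} solved (\ref{equ:stat}) for binary questions, for $G=2$ and in the limit of large groups. They observed that the solution can be discontinuous where the better answer has zero reference probability, which is the starting point of our impossibility result. For binary rewards, Mroueh \cite{mroueh} studied the recursion for the success probability, Davis and Recht \cite{davis} identified the implicit objective, and Bay and Yearick \cite{bay} expressed the update through the group standard deviation. We know of no earlier work on sampling from the solution of (\ref{equ:stat}).

\paragraph{Alignment by sampling} Best-of-$n$ policies are compared with KL-regularised optima in \cite{beirami,gui}, and a Poisson number of candidates is used in \cite{khalaf} to approximate such an optimum. Exact sampling from a power of an unknown distribution is studied in \cite{powering}. In these works the target is an explicit transform of the reference policy. For pairwise comparisons, the mean dynamics of the urn process of Brandl and Brandt \cite{brandl} has a rest point of the form (\ref{equ:stat}), with $\nu$ uniform. Their urn approaches it in the limit of many balls and rounds. Representing a distributional fixed point on a random tree is a classical device \cite{aldous}.

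\paragraph{Bernoulli factories} For two outputs, our problem is to turn coins of unknown bias $p$ into a coin of bias $f(p)$. Keane and O'Brien \cite{keane} characterised when this is possible, and Nacu and Peres \cite{nacu} related the cost to the smoothness of $f$. Factories based on power series with non-negative coefficients appear in \cite{mendo}. These results concern a fixed function of one parameter, whereas we need bounds that are uniform in the number of outputs and the rewards, and sharp in $G$. Our sampler uses the jackknife \cite{quenouille}, random truncation \cite{rhee} (applied to factories in \cite{koskela}), Huber's linear factory \cite{huber}, and the two-coin method \cite{goncalves}. The new ingredient is a dimension-free estimate of how the stationary policy depends on the reference policy.

\subsection{Summary of our findings}

\begin{itemize}
\item For groups of size two and every $\beta$, the stationary policy is a mixture of best-of-$n$ policies with Catalan weights that do not depend on the instance. The discontinuity found in \cite{vy} is the survival probability of a branching process.
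\item For every group size, $N^*(G,\beta)$ is finite exactly when $\beta>\sqrt{G-1}$.
\item If $\beta\ge(1+\epsilon)\sqrt{G-1}$, then $N^*(G,\beta)-1$ is of order $G/\beta$, with constants that depend only on $\epsilon$. For example, at $\beta=2\sqrt{G-1}$ an exact sample costs $\Theta(\sqrt G)$ draws, which for large $G$ is less than a single group.
\item The best outputs always receive probability at least $(1-\beta\sqrt{G-1})_+^{1/(G-1)}$, and this is sharp. For $G=8$ and $\beta=0.04$, every stationary policy is within total variation distance $0.016$ of best-of-infinity sampling.
\item Without scale normalisation, and with rewards in $[0,1]$, the threshold is $1-1/G$ and we find the minimax cost exactly.
\end{itemize}

\subsection{Additional assumptions}

As in \cite{vy}, outputs are whole responses, the policy class is unrestricted, and there is no clipping. Rewards are deterministic except in Section~\ref{sec:ext}. We count draws only, and allow a sampler to compute exactly with the rewards it has seen. Since advantages are invariant under increasing affine maps, our lower bounds also hold for rewards in $[0,1]$.

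Throughout, $s=\sqrt{G-1}$ and $\delta=1-s/\beta$. The point mass at $x$ is $\one_x$. The letter $C$ denotes an absolute constant whose value may change between occurrences. A stationary policy always exists, and for $\beta>s$ there is only one, which we denote by $\Pi(\nu)$ (Appendix~\ref{sec:prelim}).

\section{The cost of sampling from a stationary policy}

We first treat groups of size two, where everything is explicit. We then turn to general groups, above and below the threshold. We repeatedly use the fact that a sampler can return an element of a set $H$ only after drawing one, so that Wald's identity gives
\begin{equation}
\PP[X\in H]\le\nu(H)\,\E[N].
\label{equ:wald}
\end{equation}

\subsection{Groups of size two}

Consider the Galton--Watson tree in which each vertex is a leaf with probability $\beta/(1+\beta)$ and otherwise has two children. Its number of leaves $M$ has the generating function
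$$
\phi(z)=\tfrac12\left(1+\beta-\sqrt{(1+\beta)^2-4\beta z}\right),\qquad 0\le z<1,
$$
which is the smaller root of $(1+\beta)\phi=\beta z+\phi^2$. Thus
$$
\PP[M=n]=\frac1n\binom{2n-2}{n-1}\frac{\beta^n}{(1+\beta)^{2n-1}},\qquad \PP[M=\infty]=(1-\beta)_+ ,
$$
and $\E[M]=\beta/(\beta-1)$ for $\beta>1$.

\begin{theorem}\label{thm:pairs}
Let $G=2$ and $\beta>0$. For every instance, the only stationary policy is the law of the first output with the highest reward among $M$ independent draws from $\nu$.
\end{theorem}

\begin{proof}
Here $A(x\mid x,y)=\mathrm{sign}(r(x)-r(y))$. Let $\pi$ be stationary, and put $F=\pi(r\le t)$ and $F_0=\nu(r\le t)$. Sum (\ref{equ:stat}) over $\{r\le t\}$. Comparisons within this set cancel, which leaves $F+F(1-F)/\beta=F_0$, that is,
$$
F^2-(1+\beta)F+\beta F_0=0.
$$
If $F_0<1$, this quadratic is negative at $1$, so $F=\phi(F_0)=\E[F_0^M]$. If $F_0=1$, then $F=1$. Hence the reward has the same law under $\pi$ as under best-of-$M$. Both policies are proportional to $\nu$ on each level set of $r$, so they coincide.
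\end{proof}

For $\beta<1$ the tree is infinite with probability $1-\beta$, which is the size of the jump in \cite{vy} for deterministic rewards. The theorem still gives a sampling procedure if we are told the highest reward in the support of $\nu$, as with a verifier on a solvable question. Let $\cO^*$ be the set of outputs in the support that attain this reward. Stop at the $M$th draw or at the first draw in $\cO^*$, whichever is earlier. Then (\ref{equ:wald}) is an equality for $H=\cO^*$, so $\E[N]=\pi(\cO^*)/\nu(\cO^*)$. This is optimal on every instance, even among procedures that know $\nu$ and $r$ and must return one of their draws.

\subsection{Groups of any size}

For $G\ge3$, advantages depend on the gaps between rewards, and (\ref{equ:stat}) no longer separates into one equation for each reward level. Our main result covers this case.

\begin{theorem}\label{thm:main}
Let $G\ge2$.
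\begin{enumerate}
\item[(a)] If $\beta\le\sqrt{G-1}$, then $N^*(G,\beta)=\infty$. If $\beta<\sqrt{G-1}$, there is no exact sampler. Both statements hold already for binary questions.
\item[(b)] If $\beta>\sqrt{G-1}$ and $\delta=1-\sqrt{G-1}/\beta$, then
\begin{equation}
\max\left\{\frac1\delta,\ 1+\frac{G-1}{4\beta\delta}\right\}\ \le\ N^*(G,\beta)\ \le\ 1+\frac{C\,G}{\beta\delta^{11}}.
\label{equ:main}
\end{equation}
\item[(c)] If $\beta>1$, then $N^*(2,\beta)=\beta/(\beta-1)$.
\end{enumerate}
\end{theorem}

Part (c) follows from Theorem~\ref{thm:pairs} and the lower bound $1/\delta$. The upper bound is proved in Appendix~\ref{sec:upper}, and the lower bounds in Appendix~\ref{sec:lower}. For $G\ge3$ we do not determine the correct power of $\delta$ as $\beta$ approaches the threshold, and we have not tried to make $C$ small.

\paragraph{The lower bound} The ratio $\pi(x)/\nu(x)$ never exceeds $1/\delta$, so $1/\delta$ draws would suffice if the instance were known. The term of order $G/\beta$ is the price of not knowing it. A single extreme reward inflates the standard deviation and erases the differences between all other advantages in its group. An outlier of probability $\epsilon$ therefore changes the preferences among ordinary outputs by a fraction of order $G\epsilon$, and an exact sampler has to look for it.

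\paragraph{The sampler} We propose $x\sim\nu$ and accept it with probability proportional to $1/(\beta-\cP(x\mid\pi))$. A coin with this bias can be built from bounded unbiased estimates of $\cP(x\mid\pi)$, and for fixed $\delta$ a proposal needs $O(\sqrt G/\beta)$ of them on average. To obtain an estimate, we solve (\ref{equ:stat}) with $\nu$ replaced by empirical distributions and remove the bias with a randomised jackknife. This takes $O(G)$ draws, because $\Pi$ is analytic, with a radius that depends only on $\delta$, in a norm built from the ranks of the rewards. Finally, a few draws usually certify that $x$ is not an outlier. This lets us skip the jackknife except with probability $O(1/\sqrt G)$, so an estimate costs $O(\sqrt G)$ draws on average.

\subsection{Below the threshold}

Common choices such as $\beta=0.04$ lie below the threshold. To describe this regime, let
$$
\psi(t)=\E\sqrt{\frac{G-1-K}{K+1}},\qquad K\sim\Bin(G-1,t).
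$$
This is the preference of the better answer to a binary question when that answer has probability $t$. It decreases strictly from $\psi(0)=s$ to $\psi(1)=0$. For $\beta\le s$, let $m\in[0,1)$ solve $\psi(m)=\beta$.

\begin{theorem}\label{thm:below}
Let $G\ge2$.
\begin{enumerate}
\item[(a)] For every $\beta>0$, the infimum of $\pi(\cO^*)$ over all instances and their stationary policies is
$$
\underline m=\left(1-\beta\sqrt{G-1}\right)_+^{1/(G-1)}.
$$
\item[(b)] Let $\beta<\sqrt{G-1}$. Add to a fixed instance $(\cO,r,\nu)$ an output $z$ with reward $R$, and use the reference policy $\epsilon\one_z+(1-\epsilon)\nu$ with $\epsilon>0$. As $R\to\infty$ and $\epsilon\to0$, any choice of stationary policies converges to
$$
m\one_z+(1-m)\pi^*,
$$
where $\pi^*$ is the stationary policy of the original instance for the constant
$$
\beta^*=\frac{\beta}{(1-m)^G}>\sqrt{G-1}.
$$
\end{enumerate}
\end{theorem}

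The proof is in Appendix~\ref{sec:below}. By part (a) and (\ref{equ:wald}), coming within total variation distance $\eta$ of a stationary policy takes at least $(\underline m-\eta)/\nu(\cO^*)$ expected draws on \emph{every} instance. Conversely, waiting for an element of $\cO^*$ takes $1/\nu(\cO^*)$ expected draws and has error at most $1-\underline m$. For $G=8$ and $\beta=0.04$, we have $\underline m>0.984$.

Part (b) resembles condensation in Kingman's model of selection and mutation \cite{kingman}. For $G=2$ it gives $\beta^*=1/\beta$, which is the duality between a supercritical tree conditioned on extinction and a subcritical tree. For $G=8$ and $\beta=0.04$ it gives $\beta^*>10^{12}$. One extreme reward then leaves the relative probabilities of all other outputs practically at their reference values.

\section{Extensions}\label{sec:ext}

The tree also applies to two other reward preference models considered in \cite{vy}.

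\paragraph{Stochastic rewards and groups of size two} Here $\cP(x\mid\pi)=\sum_y\gamma_{x,y}\pi(y)$, where $\gamma_{x,y}=-\gamma_{y,x}\in[-1,1]$ is the confidence margin. Let $x$ win a match against $y$ with probability $(1+\gamma_{x,y})/2$. This is achieved by comparing fresh rewards and breaking ties with a fair coin. The winner of a match between two independent draws from $\pi$ has law $(1+\cP(\cdot\mid\pi))\pi$, and (\ref{equ:stat}) is equivalent to
$$
\pi=\frac{\beta}{1+\beta}\,\nu+\frac1{1+\beta}\,(1+\cP(\cdot\mid\pi))\pi .
$$
Iterating $d$ times shows that $\pi$ is the law of the winner of a knockout tournament on the tree cut at depth $d$, with draws from $\nu$ at the leaves above the cut and draws from $\pi$ at the cut. For $\beta\ge1$ the tree is almost surely finite. Letting $d\to\infty$, the tournament on the whole tree is an exact sampler with $M$ draws, even if preferences are intransitive.

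\paragraph{Shift-only normalisation} Suppose that rewards lie in $[0,1]$ and advantages are not divided by the standard deviation. Then $\cP(x\mid\pi)=(1-1/G)\sum_y(r(x)-r(y))\pi(y)$. This is the preceding model with $\gamma_{x,y}=r(x)-r(y)$ and the constant $\beta'=\beta G/(G-1)$. For two outputs with rewards $1$ and $0$, the first having reference probability $\epsilon$, (\ref{equ:wald}) gives $\E[N]\ge(1-\phi(1-\epsilon))/\epsilon$, where $\phi$ is defined with $\beta'$. This tends to $\E[M]$ as $\epsilon\to0$. The minimax cost is therefore exactly $\beta/(\beta-1+1/G)$ for $\beta>1-1/G$, and infinite otherwise. The unbounded growth of the threshold with the group size is thus due to scale normalisation.

\begin{thebibliography}{99}\small
\bibitem{aldous} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{bay} Y. Y. Bay and K. A. Yearick. GRPO, Dr.~GRPO, and DAPO are three operations on one number: the group-standard-deviation identity. arXiv:2607.00152.
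\bibitem{beirami} A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879.
\bibitem{brandl} F. Brandl and F. Brandt. A natural adaptive process for collective decision-making. arXiv:2103.14351.
\bibitem{davis} D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.
\bibitem{powering} Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.
\bibitem{goncalves} F. B. Gon\c{c}alves, K. {\L}atuszy\'nski, and G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.}, 31, 2017.
\bibitem{gui} L. Gui, C. G\^arbacea, and V. Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling. \emph{NeurIPS}, 2024.
\bibitem{huber} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25, 2016. arXiv:1308.1562.
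\bibitem{keane} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4, 1994.
\bibitem{khalaf} H. Khalaf et al. Inference-time reward hacking in large language models. \emph{NeurIPS}, 2025.
\bibitem{kingman} J. F. C. Kingman. A simple model for the balance between selection and mutation. \emph{J. Appl. Probab.}, 15, 1978.
\bibitem{koskela} J. Koskela, T. Karvonen, K. {\L}atuszy\'nski, and D. Span\`o. A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.
\bibitem{mendo} L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.}, 129, 2019.
\bibitem{mroueh} Y. Mroueh. Reinforcement learning with verifiable rewards: GRPO's effective loss, dynamics, and success amplification. arXiv:2503.06639.
\bibitem{nacu} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15, 2005.
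\bibitem{quenouille} M. H. Quenouille. Notes on bias in estimation. \emph{Biometrika}, 43, 1956.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem{shao} Z. Shao et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
\bibitem{vy} M. Vojnovic and S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548.
\end{thebibliography}

\appendix

\section{Advantages and stationary policies}\label{sec:prelim}

\paragraph{Leverage} For a list $T$ of length $n$, let $\ell(x\mid T)=(1+A(x\mid T)^2)/n$. Unless all rewards in $T$ are equal, the all-ones vector and the vector of advantages are orthogonal, and each has squared norm $n$. By the Cauchy--Schwarz inequality,
$$
\ell(x\mid T)=\max_f\frac{f(r(x))^2}{\sum_{y\in T}f(r(y))^2},
$$
where $f$ ranges over affine functions for which the denominator is positive. This also holds when all rewards are equal. Consequently:
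\begin{enumerate}
\item[(L1)] $\ell(x\mid T)\le1$, and $\ell(x\mid T)$ does not increase when $T$ is extended.
\item[(L2)] If $x$ is one of $k$ exchangeable entries of a random list $T$ of length $n$, then $\E[A(x\mid T)^2]\le n/k$ and $\E[\ell(x\mid T)]\le2/k$.
\end{enumerate}
In particular, $|\cP(x\mid\pi)|\le s$ and $\sum_x\pi(x)\cP(x\mid\pi)^2\le1$.

If the other $n-1$ rewards in $T$ have mean $\bar r$ and sum of squared deviations $q$, then
$$
A(x\mid T)=\frac{(n-1)(r(x)-\bar r)}{\sqrt{nq+(n-1)(r(x)-\bar r)^2}}.
$$
Hence the advantage is non-decreasing in $r(x)$.

\paragraph{Existence} For a distribution $\mu$ on the support of $\nu$, let $\lambda$ be the unique number that exceeds $\cP(\cdot\mid\mu)$ on this support and for which $\beta\nu/(\lambda-\cP(\cdot\mid\mu))$ is a distribution. This distribution depends continuously on $\mu$, so Brouwer's theorem gives $\pi$ with $(\lambda-\cP(\cdot\mid\pi))\pi=\beta\nu$. Summing over outputs gives $\lambda=\beta$.

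\paragraph{The case $\beta>s$} Let $\Mz$ be the space of complex measures on $\cO$ with total mass zero. We extend $\cP(x\mid\mu)$ to complex measures $\mu$ of total mass one by integrating against $\mu^{\otimes(G-1)}$. Put
$$
V(\mu)=\cP(\cdot\mid\mu)\mu,\qquad \Psi(\mu)=\mu-V(\mu)/\beta.
$$
These maps are polynomial, $V(\mu)\in\Mz$ by symmetrisation, and (\ref{equ:stat}) reads $\Psi(\pi)=\nu$. For a distribution $\pi$,
\begin{equation}
\delta\pi\le\Psi(\pi)\le2\pi.
\label{equ:sandwich}
\end{equation}

On functions $f\in L^2(\pi)$ of mean zero, define the operator $L$ by $DV(\pi)[f\pi]=(Lf)\pi$. The function $Lf$ also has mean zero. Let $Y_1,\ldots,Y_G$ be independent with law $\pi$, and let $A_i$ be their advantages. For real $f$ and $g$,
$$
\langle g,Lf\rangle=\E\Big[\Big(\frac1G\sum_iA_i\,g(Y_i)\Big)\sum_jf(Y_j)\Big].
$$
The square of the first factor is at most the empirical variance of the values $g(Y_i)$, whose mean is at most $(1-1/G)\|g\|_2^2$. The second factor has second moment $G\|f\|_2^2$. Hence $\|L\|\le s$, also for complex $f$, and
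\begin{equation}
\|(I-L/\beta)^{-1}\|\le1/\delta.
\label{equ:l2}
\end{equation}
Now restrict $\cO$ to the support of $\nu$. By (\ref{equ:sandwich}) and (\ref{equ:l2}), $\Psi$ is a proper local diffeomorphism of the open simplex into itself. It is therefore a covering of a simply connected space by a connected one, and so a bijection. Thus $\Pi(\nu)$ is well defined.

\section{The sampler}\label{sec:upper}

In this appendix, $\beta>s$. A \emph{tail} is a set of the form $\{r\le t\}$ or $\{r\ge t\}$. For a distribution $\xi$ and a complex measure $h$, define the norm
$$
\|h\|_\xi=\max_{\text{tails }H}\frac{|h|(H)}{\xi(H)+1/G}.
$$
It has the following properties.
\begin{enumerate}
\item[(N1)] $\|\xi\|_\xi\le1$, $\|fh\|_\xi\le\|f\|_\infty\|h\|_\xi$, and $|h|(\cO)\le\frac32\|h\|_\xi$. If $\xi\le\lambda\xi'$ with $\lambda\ge1$, then $\|h\|_{\xi'}\le\lambda\|h\|_\xi$.
\item[(N2)] $\|f\xi\|_\xi\le\frac12\sqrt G\,\|f\|_{L^2(\xi)}$.
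\item[(N3)] If $f$ takes values in $[0,b]$ and, as a function of the reward, is first non-increasing and then non-decreasing, then $\int f\,d|h|\le\|h\|_\xi\,(\int f\,d\xi+2b/G)$.
\end{enumerate}
Property (N1) is immediate. Property (N2) follows from the Cauchy--Schwarz inequality and $\xi(H)+1/G\ge2\sqrt{\xi(H)/G}$. For (N3), each set $\{f>u\}$ is a disjoint union of at most two tails, and we integrate over $u\in[0,b]$.

\subsection{Preferences under complex perturbations}

For a list $S$ of length $k\le G$ with first entry $x$, and a complex measure $\mu$ of total mass one, let
$$
\cP_S(\mu)=\int A(x\mid S,y_1,\ldots,y_{G-k})\,d\mu^{\otimes(G-k)}.
$$
Taking absolute values in this integral would lose a factor exponential in $G$. The next lemma avoids this loss.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ such that, if $\xi$ is a distribution and $\|\mu-\xi\|_\xi\le1/2$, then
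$$
|\cP_S(\mu)|^2\le C_0\,G\,\ell(x\mid S)\qquad\hbox{and}\qquad\sum_x\xi(x)\,|\cP(x\mid\mu)|^2\le C_0 .
$$
\end{lemma}

\begin{proof}
Let $j=G-k$. The first bound is immediate for $j=0$, so assume $j\ge1$. For $\omega=(c,t)\in\mathbb{R}\times(0,\infty)$, put $\kappa_\omega(y)=e^{-t(r(y)-c)^2}$ and $d\omega=dc\,dt/\Gamma(1/2)^2$. Write $\kappa_\omega(T)$ for the product over a list $T$. Integrating first over $c$ and then over $t$ gives, for a list of length $n$ whose rewards are not all equal,
\begin{equation}
\int\kappa_\omega(T)\,d\omega=\frac1{n\,\std(T)}.
\label{equ:gauss}
\end{equation}
Hence $A(x\mid T)=\int\sum_{y\in T}(r(x)-r(y))\,\kappa_\omega(T)\,d\omega$. This also holds when all rewards are equal, since the integrand then vanishes. By the symmetry of the last $j$ entries,
$$
\cP_S(\mu)=\int\sum_y\mu(y)\,b(y)\,\kappa_\omega(S,y)\,\mu(\kappa_\omega)^{j-1}\,d\omega,
$$
where $\mu(\kappa_\omega)=\int\kappa_\omega\,d\mu$ and $b(y)=\sum_{y'\in S}(r(x)-r(y'))+j\,(r(x)-r(y))$.

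Since $\mu-\xi$ has total mass zero, (N3) applied to $1-\kappa_\omega$ gives
$$
|\mu(\kappa_\omega)|\le\xi(\kappa_\omega)+\frac12\Big(1-\xi(\kappa_\omega)+\frac2G\Big)\le\Big(1+\frac2G\Big)\frac{1+\xi(\kappa_\omega)}2 .
$$
Therefore $|\mu(\kappa_\omega)|^{j-1}\le e^2\,\E[\kappa_\omega(Y_1,\ldots,Y_K)]$, where $K\sim\Bin(j-1,1/2)$ and the $Y_i$ are independent with law $\xi$. Let $T=(S,Y_1,\ldots,Y_K)$ and $n=k+K+1\le G$. By (\ref{equ:gauss}),
$$
|\cP_S(\mu)|\le e^2\,\E\sum_y|\mu(y)|\frac{|b(y)|}{n\,\std(T,y)}\le e^2\,\E\sum_y|\mu(y)|\,\frac{G|A_x|+n+j|A_y|}{n}.
$$
Here $A_x$ and $A_y$ are advantages in the list $(T,y)$, and we used that the absolute advantages in this list sum to at most $n$. Terms with $\std(T,y)=0$ have $b(y)=0$ and contribute zero.

We bound the three terms using $|\mu|(\cO)\le2$ and
$$
\E\Big[\frac j{K+1}\Big]\le2,\qquad \E\Big[\frac Gn\Big]\le1+\E\Big[\frac j{K+1}\Big]\le3.
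$$
By (L1), $|A_x|\le\sqrt{n\,\ell(x\mid T)}$. By the Cauchy--Schwarz inequality, the first term thus contributes at most $2\sqrt{3G\,\E[\ell(x\mid T)]}$ to the expectation. The second contributes at most $2$. For the third, $A_y$ is non-decreasing in $r(y)$ and $|A_y|\le\sqrt G$, so (N3) gives $\int|A_y|\,d|\mu|\le\frac32\int|A_y|\,d\xi+1$. Given $K$, the mean of the last integral is at most $\sqrt{n/(K+1)}$ by (L2). The third term therefore contributes at most $\frac52\E[j/(K+1)]\le5$.

Since $G\,\ell(x\mid T)\ge1$, we conclude that $|\cP_S(\mu)|^2\le C\,G\,\E[\ell(x\mid T)]$. The first claim follows from (L1). For the second, take $S=(x)$ with $x\sim\xi$. Then (L2) gives $\E[\ell(x\mid T)]\le\E[2/(K+1)]\le4/(G-1)$.
\end{proof}

\subsection{Dependence on the reference policy}

\begin{lemma}\label{lem:analytic}
There is an absolute constant $c_0\in(0,1/16]$ with the following property. For every distribution $\nu$, with $\pi=\Pi(\nu)$, there is a holomorphic map $g$ from $\{h\in\Mz:\|h\|_\nu<c_0\delta^4\}$ to $\Mz$ such that $\|g(h)\|_\pi\le1/8$, and $\Pi(\nu+h)=\pi+g(h)$ whenever $\nu+h$ is a distribution.
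\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_\pi$, and $\|\cdot\|_2$ for the norm of $L^2(\pi)$. For $g\in\Mz$, let $Q(g)=\cP(\cdot\mid\pi+g)$, and let $Q'$ be the derivative of $Q$ at zero. Then
$$
\Psi(\pi+g)=\nu+\Lambda g+\mathcal{E}(g),\qquad \Lambda g=(1-Q(0)/\beta)\,g-(Q'g)\,\pi/\beta,
$$
where $\Lambda$ and $\mathcal{E}$ map $\Mz$ to itself and $\mathcal{E}$ vanishes to second order at zero. On the ball $\|g\|\le1/2$, Lemma~\ref{lem:key} gives $\|Q(g)\|_2\le C$ and $\|Q(g)\|_\infty\le C\sqrt G\le C\beta$. By (N1), also $\|\Psi(\pi+g)\|\le C$ there. Cauchy's estimates give, for $\|g\|\le1/4$,
\begin{equation}
\|Q'g\|_2\le C\|g\|,\qquad\|Q(g)-Q(0)\|_\infty\le C\beta\|g\|,\qquad\|D\mathcal{E}(g)\|\le C\|g\|.
\label{equ:cauchy}
\end{equation}
The first of these holds for all $g\in\Mz$ by linearity.

We claim that $\|\Lambda^{-1}\|\le C/\delta^2$. Given $h\in\Mz$, put
$$
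g_1=\frac h{1-Q(0)/\beta},\qquad\alpha=g_1(\cO),\qquad g_0=g_1-\alpha\pi\in\Mz.
$$
By (N1), both $|\alpha|$ and $\|g_0\|$ are at most $C\|h\|/\delta$. Moreover,
$$
\Lambda g_0=h-w\pi,\qquad\hbox{where } w=\alpha+(Q'g_0-\alpha Q(0))/\beta.
$$
Since $\Lambda g_0$ and $h$ lie in $\Mz$, the function $w$ has mean zero under $\pi$. Hence
$$
\|w\|_2\le\|w-\alpha\|_2\le\frac{C\|h\|}{\beta\delta}.
$$
Let $f=(I-L/\beta)^{-1}w$, so that $\Lambda(g_0+f\pi)=h$. By (\ref{equ:l2}) and (N2), $\|f\pi\|\le C\sqrt G\|h\|/(\beta\delta^2)\le C\|h\|/\delta^2$. Thus $\Lambda$ is onto, hence invertible, and the claim holds.

Let $c_1\le1/8$ be a small enough absolute constant. By (\ref{equ:cauchy}), the map $g\mapsto\Lambda^{-1}(h-\mathcal{E}(g))$ has Lipschitz constant at most $1/2$ on the ball $\|g\|\le c_1\delta^2$. By (\ref{equ:sandwich}) and (N1), $\|h\|\le2\|h\|_\nu$. For small enough $c_0$, the map therefore sends this ball into itself whenever $\|h\|_\nu<c_0\delta^4$. Its fixed point $g(h)$ is a uniform limit of polynomials in $h$, so it is holomorphic, and it is real for real $h$.

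We have $\Psi(\pi+g(h))=\nu+h$. For real $h$, (\ref{equ:cauchy}) gives $1-Q(g(h))/\beta\ge\delta-Cc_1\delta^2>0$. If $\nu+h$ is a distribution, then $\pi+g(h)$ is thus a distribution with the same support, and it equals $\Pi(\nu+h)$.
\end{proof}

\subsection{A bounded unbiased estimator}

Let $0<\rho\le1$. Call a real function $F$ of distributions on $\cO$ \emph{$\rho$-regular} if, for every distribution $\nu$, the function $h\mapsto F(\nu+h)$ extends to a holomorphic function on $\{h\in\Mz:\|h\|_\nu<\rho\}$ with modulus at most one.

\begin{lemma}\label{lem:jack}
If $F$ is $\rho$-regular, there is an estimator $Z$ with $|Z|\le C$ and $\E[Z]=F(\nu)$ that uses at most $CG/\rho^2$ draws from $\nu$ in expectation. It evaluates $F$ only at empirical distributions of its draws.
\end{lemma}

\begin{proof}
Let $n\ge n_0=\lceil16G/\rho^2\rceil$, and let $\hat\nu$ be the empirical distribution of draws $y_1,\ldots,y_n$. Put $F_n=F(\hat\nu)$. Let $F_n'$ and $F_n''$ be the averages of $F$ over the empirical distributions obtained by deleting one draw and two draws, respectively. Define
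$$
J_n=nF_n-(n-1)F_n',\qquad\Delta_n=nF_n-2(n-1)F_n'+(n-2)F_n''.
$$
Then $\E[\Delta_n]=\E[J_n]-\E[J_{n-1}]$ for $n>n_0$. We show that, for every sample,
\begin{equation}
|J_n-F_n|\le\frac{CG}{\rho^2n},\qquad|\Delta_n|\le\frac{CG^2}{\rho^4n^3}.
\label{equ:jack}
\end{equation}

Write $\|\cdot\|$ for $\|\cdot\|_{\hat\nu}$, and put $u_i=\hat\nu-\one_{y_i}$, so that $\sum_iu_i=0$. The distributions after deletion are $\hat\nu+u_i/(n-1)$ and $\hat\nu+(u_i+u_j)/(n-2)$. Order the draws by reward. Every tail containing $y_i$ has $\hat\nu$-mass at least $\min\{i,n+1-i\}/n$, so
$$
\frac1n\sum_i\|\one_{y_i}\|^2\le2\int_0^\infty\frac{dt}{(t+1/G)^2}=2G.
$$
It follows that $\frac1n\sum_i\|u_i\|^2\le5G$. Also, $\|u_i\|\le2G\le\rho(n-2)/4$.

Let $\Phi_k$ be the homogeneous term of degree $k$ in the Taylor series of $F$ at $\hat\nu$, and let $t_k=\frac1n\sum_i\Phi_k(u_i)$. Then $t_1=0$. Cauchy's estimate $|\Phi_k(h)|\le(\|h\|/\rho)^k$ gives
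\begin{equation}
|t_k|\le5G\rho^{-2}(2G/\rho)^{k-2}\qquad\hbox{for }k\ge2.
\label{equ:tk}
\end{equation}
Since $J_n-F_n=-\sum_{k\ge2}t_k(n-1)^{1-k}$, the first bound in (\ref{equ:jack}) follows.

For the second, expand $F(\hat\nu+zu_i+z'u_j)=\sum_{p,q\ge0}c_{pq}(u_i,u_j)\,z^p(z')^q$ and set $z=z'=1/(n-2)$. Cauchy's estimate on a bidisc gives $|c_{pq}|\le(2\|u_i\|/\rho)^p(2\|u_j\|/\rho)^q$. The average of $\|u_i\|^2\|u_j\|^2$ over $i\ne j$ is at most $50G^2$. Hence the terms with $p,q\ge2$ contribute at most $CG^2/(\rho^4n^3)$ to $|\Delta_n|$.

Among the remaining terms, $c_{k0}=\Phi_k(u_i)$, while $c_{k-1,1}=D\Phi_k(u_i)[u_j]$ is linear in $u_j$. The average of $u_j$ over $j\ne i$ is $-u_i/(n-1)$, so $c_{k-1,1}$ has average $-kt_k/(n-1)$. The terms $c_{0k}$ and $c_{1,k-1}$ are symmetric to these. We now collect the contributions of $F_n$, $F_n'$ and $F_n''$ to $\Delta_n$ by total degree. Degrees zero and one contribute nothing. Degree two contributes
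$$
\frac1{n-2}\Big(2t_2-\frac{2t_2}{n-1}\Big)-\frac{2t_2}{n-1}=0.
$$
Each degree $k\ge3$ contributes
$$
\frac{2t_k}{(n-2)^{k-1}}\left[1-\frac k{n-1}-\Big(1-\frac1{n-1}\Big)^{k-1}\right].
$$
By Bernoulli's inequality, the bracket has absolute value at most $k/(n-1)$. By (\ref{equ:tk}), the sum over $k\ge3$ has absolute value at most $CG^2/(\rho^3n^3)$. This proves (\ref{equ:jack}).

Now choose an integer $\tau>n_0$ with $\PP[\tau=n]=q_n\propto n^{-3}$. Then $q_n\ge n_0^2/n^3$ and $\E[\tau]\le Cn_0$. Take $\tau$ draws and return $Z=J_{n_0}+\Delta_\tau/q_\tau$. By (\ref{equ:jack}), $|Z|\le C$ and
$$
\E[Z]=\lim_{n\to\infty}\E[J_n]=\lim_{n\to\infty}\E[F_n]=F(\nu).
$$
The last step uses the law of large numbers and the fact that $F$ is bounded and continuous.
\end{proof}

\subsection{Estimating the preference of a proposal}

\begin{lemma}\label{lem:screen}
There is an absolute constant $B\ge2$ and a procedure that, given $x$ and draws from $\nu$, returns $Z_x$ with $|Z_x|\le Bs$ and $\E[Z_x]=\cP(x\mid\Pi(\nu))$. Averaged over $x\sim\nu$, its expected number of draws is at most $C\sqrt G/\delta^8$.
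\end{lemma}

\begin{proof}
Let $\pi=\Pi(\nu)$ and $\xi=\xi(\nu)=(4\pi-\nu)/3$. By (\ref{equ:sandwich}), $\xi$ is a distribution with $\pi\le\frac32\xi$. For a list $S$ of length at most $G$ with first entry $x$, define
$$
F_S(\nu)=\frac{\cP_S(\xi(\nu))}{\sqrt{C_0G\,\ell(x\mid S)}}.
$$
This function is $c_0\delta^4$-regular. Indeed, by Lemma~\ref{lem:analytic}, $\xi(\nu+h)$ extends to $\xi+(4g(h)-h)/3$. Since $\|g(h)\|_\pi$ and $\|h\|_\pi$ are at most $1/8$, (N1) gives $\|(4g(h)-h)/3\|_\xi\le5/16$, and Lemma~\ref{lem:key} applies. The value of $F_S$ at an empirical distribution depends only on rewards that have been observed.

The procedure draws $K\sim\Bin(G-1,1/4)$ and an independent $U$ uniform on $[0,1]$, and sets $S_1=(x)$. For $k=1,\ldots,K+1$, it does the following:
\begin{enumerate}
\item If $U^2>\ell(x\mid S_k)$, it returns $0$.
\item Otherwise, if $k\le K$, it appends a fresh draw from $\nu$ to $S_k$ to form $S_{k+1}$.
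\end{enumerate}
If it has not returned, it sets $S=S_{K+1}$, computes the estimator $Z$ of Lemma~\ref{lem:jack} for $F_S$ from fresh draws, and returns $\sqrt{C_0G}\,Z$. Clearly $|Z_x|\le Bs$ for a suitable $B$.

We may regard $S$ as generated in advance and revealed one entry at a time. By (L1), given $K$ and $S$, all tests are passed with probability $\sqrt{\ell(x\mid S)}$. Hence $\E[Z_x]=\E[\cP_S(\xi)]$. This equals $\cP(x\mid\pi)$, because $\pi=\frac14\nu+\frac34\xi$.

If $x\sim\nu$, then by (L2) the $k$th test is passed with probability at most $\sqrt{2/k}$, given any $K\ge k-1$. Since $\E[1/(K+1)]\le4/G$, the expected number of draws is at most
$$
\sum_{k=1}^{G-1}\sqrt{2/k}+\sqrt{8/G}\cdot\frac{CG}{\delta^8}\le\frac{C\sqrt G}{\delta^8}.
$$
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

We use the following result \cite[Theorem~1]{huber}. Let $\lambda>1$ and $\epsilon\in(0,1)$ be known. There is a procedure that, for every $p\in[0,(1-\epsilon)/\lambda]$, turns independent coins of bias $p$ into a coin of bias $\lambda p$, using at most $9.5\lambda/\epsilon$ coins in expectation.

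Put $\theta=s(1+\delta/2)$ and $W=\theta+Bs$. Then $\theta<Bs$ and $\beta-\theta\ge\beta\delta/2$. Fix $x$, and write $P=\cP(x\mid\pi)$ with $\pi=\Pi(\nu)$. One call of Lemma~\ref{lem:screen}, followed by a coin of bias $(Z_x+Bs)/(2Bs)$, gives a coin of bias $(P+Bs)/(2Bs)$. Since $P\le s$, Huber's procedure applies with $\lambda=2Bs/W$ and $\epsilon=\delta/(4B)$. Exchanging heads and tails in its output gives a coin of bias
$$
q=\frac{\theta-P}{W},
$$
at an expected cost of at most $C/\delta$ calls.

The sampler draws a proposal $x\sim\nu$ and repeats the following round. With probability $\alpha=(\beta-\theta)/(\beta-\theta+W)$, it accepts $x$. Otherwise it flips a coin of bias $q$, rejects $x$ on heads, and starts another round on tails. After a rejection it draws a new proposal. The probability of accepting $x$ is
$$
\frac\alpha{\alpha+(1-\alpha)q}=\frac{\beta-\theta}{\beta-P}=\frac{\beta-\theta}\beta\cdot\frac{\pi(x)}{\nu(x)},
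$$
so the sampler is exact.

The expected number of proposals is $\beta/(\beta-\theta)\le\min\{2/\delta,\ 1+3s/(\beta\delta)\}$. For every $x$, the expected number of flips of the $q$-coin is at most $(1-\alpha)/\alpha\le Cs/(\beta\delta)$. We apply Wald's identity to the calls and the flips for a given $x$, average over $x\sim\nu$, and apply it again to the proposals. This gives
$$
\E[N]\le1+\frac{3s}{\beta\delta}+\frac2\delta\cdot\frac{Cs}{\beta\delta}\cdot\frac C\delta\cdot\frac{C\sqrt G}{\delta^8}\le1+\frac{CG}{\beta\delta^{11}}.
$$

\section{Lower bounds}\label{sec:lower}

Run a sampler on $\nu$, and run it again with the same internal randomness after replacing each draw independently by an output $z$ with probability $\epsilon$. The second run has the reference policy $(1-\epsilon)\nu+\epsilon\one_z$. The runs agree if none of the first $N$ draws is replaced. Hence the output $X_\epsilon$ of the second run satisfies
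\begin{equation}
\PP[X_\epsilon=x]\ge\E[(1-\epsilon)^N;\,X=x].
\label{equ:couple}
\end{equation}

\paragraph{The case $\beta\le s$} Take two outputs $z$ and $b$, with rewards $1$ and $0$, where $z$ has reference probability $\epsilon>0$. Then $t=\pi(z)$ satisfies $t(1-\psi(t)/\beta)=\epsilon$, which forces $t>m$. The left-hand side increases strictly from zero on $[m,1]$, so $t\to m$ as $\epsilon\to0$. By (\ref{equ:wald}), an exact sampler has
$$
\E[N]\ge\frac t\epsilon=\frac1{1-\psi(t)/\beta}\to\infty .
$$
Moreover, (\ref{equ:couple}) with $\nu=\one_b$ shows that every sampler returns $z$ with probability tending to zero. If $\beta<s$, then $m>0$, so no sampler is exact.

\paragraph{The case $\beta>s$} Let $v(t)=t\psi(t)$. Summing the advantages of the better answers in a group shows that $v(t)=\E\sqrt{\hat t(1-\hat t)}$, where $G\hat t\sim\Bin(G,t)$. By symmetry, $v'(1/2)=0$. Since $\sqrt u\ge2u$ on $[0,1/4]$, the number $v_0=v(1/2)$ satisfies $v_0\ge(G-1)/(2G)\ge1/4$.

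Take outputs $a,b,z$ with rewards $1,0,R$, where $R$ is large. Let $\pi=\frac12(\one_a+\one_b)$ and $\nu=\Psi(\pi)$, so that $\nu(a)=\frac12-v_0/\beta$. By Lemma~\ref{lem:analytic}, $\Pi((1-\epsilon)\nu+\epsilon\one_z)$ has a right derivative $h$ at $\epsilon=0$. It satisfies
\begin{equation}
h=\one_z-\nu+DV(\pi)[h]/\beta.
\label{equ:deriv}
\end{equation}
For an exact sampler run on $\nu$, (\ref{equ:couple}) and $(1-\epsilon)^N\ge1-\epsilon N$ give $\E[N;X=x]\ge-h(x)$ for $x=a,b$. Also, $\E[N;X=b]\ge1/2$ because $N\ge1$. Hence
\begin{equation}
\E[N]\ge h(z)\qquad\hbox{and}\qquad\E[N]\ge\tfrac12-h(a).
\label{equ:two}
\end{equation}

Since $\pi(z)=0$, evaluating (\ref{equ:deriv}) at $z$ gives $h(z)=1/(1-\cP(z\mid\pi)/\beta)$. This is at least one, and tends to $1/\delta$ as $R\to\infty$.

Next, write $h=h(z)(\one_z-\pi)+\eta(\one_a-\one_b)$ for some real $\eta$. We have $DV(\pi)[\one_a-\one_b](a)=v'(1/2)=0$. With $Y_i$ independent of law $\pi$,
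$$
DV(\pi)[\one_z-\pi](a)=-Gv_0+\frac{G-1}2\,\E[A(a\mid a,z,Y_3,\ldots,Y_G)]\le-Gv_0
$$
for $R\ge G$. Evaluating (\ref{equ:deriv}) at $a$ now gives
$$
\tfrac12-h(a)\ge1-\frac{v_0}\beta+\frac{Gv_0h(z)}\beta\ge1+\frac{(G-1)h(z)}{4\beta}.
$$
Letting $R\to\infty$ in (\ref{equ:two}) proves both lower bounds in (\ref{equ:main}).

\section{Stationary policies below the threshold}\label{sec:below}

\paragraph{Proof of Theorem~\ref{thm:below}(a)} Let $x\in\cO^*$ and $p=\pi(\cO^*)$. Consider a group from the support of $\nu$ that contains $x$ and is not contained in $\cO^*$. The gaps $d_i$ between $r(x)$ and the rewards in the group are non-negative and not all zero. Since $\sum_id_i^2\le(\sum_id_i)^2$, the advantage of $x$ is
$$
\frac{\sum_id_i}{\sqrt{G\sum_id_i^2-(\sum_id_i)^2}}\ge\frac1s.
$$
By (\ref{equ:stat}), $\beta>\cP(x\mid\pi)\ge(1-p^{G-1})/s$, so $p\ge\underline m$.

Conversely, fix $p\in(\underline m,1)$. Let $\pi$ give probability $p$ to an output $x$ with reward $0$, and spread the rest evenly over $n$ outputs with rewards $-R,-R^2,\ldots,-R^n$. Except with probability at most $G^2/n$, none of these $n$ outputs occurs twice in a group. In that case, if any of them occurs, the advantage of $x$ tends to $1/s$ as $R\to\infty$. Letting first $R$ and then $n$ tend to infinity, we obtain $\cP(x\mid\pi)\to(1-p^{G-1})/s<\beta$. Preferences are non-decreasing in the reward, so for suitable $n$ and $R$ all of them are below $\beta$. Then (\ref{equ:stat}) defines a reference policy of full support for which $\pi$ is stationary and $\pi(\cO^*)=p$.

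\paragraph{Proof of Theorem~\ref{thm:below}(b)} By compactness, it suffices to identify the limit $t\one_z+(1-t)\pi'$ of any convergent sequence of stationary policies, where $\pi'$ is a distribution on $\cO$. As $R\to\infty$, the advantages in a group containing $z$ converge to those for the binary reward that equals one only at $z$. Groups without $z$ are unaffected.

The preference of $z$ therefore tends to $\psi(t)$. It is below $\beta$ along the sequence, so $t\ge m>0$. The limit of (\ref{equ:stat}) at $z$ is $t(1-\psi(t)/\beta)=0$, so $t=m$.

For the binary reward, preferences have mean zero, so the worse answer has preference $-m\beta/(1-m)$. Groups without $z$ contribute nothing to this value. Hence the preference of $x\in\cO$ tends to
$$
-\frac{m\beta}{1-m}+(1-m)^{G-1}\cP(x\mid\pi'),
$$
and the limit of (\ref{equ:stat}) at $x$ is
$$
\left(1-\frac{(1-m)^G}\beta\,\cP(x\mid\pi')\right)\pi'(x)=\nu(x).
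$$
Keeping only the term $K=0$ in the definition of $\psi$ gives $\beta=\psi(m)\ge s(1-m)^{G-1}$. Thus $\beta^*\ge s/(1-m)>s$, and $\pi'=\pi^*$ by Appendix~\ref{sec:prelim}.

\end{document}
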